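# A short proof of the turnpike and generic uniqueness theorems for a class of second order variational problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We consider scalar, autonomous, second order variational problems whose integrands are smooth, strictly convex in the highest derivative, and subject to coercivity and growth conditions. Marcus and Zaslavski proved that for these problems the asymptotic and strong turnpike properties are equivalent. They also proved that both properties hold, and the periodic minimizer is unique up to translation, for a generic potential. We give a short, self-contained proof of these theorems in their original generality. It rests on a Liouville theorem for minimizers on the line and on a sliding argument. The existence of periodic minimizers is obtained along the way.

*Key words:* Turnpike properties, periodic minimizers, sliding method.

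## 1. INTRODUCTION

This paper concerns the behaviour, on long intervals $D$, of minimizers of

$$I^f(D,v)=\int_D f(v,v',v'')\,dt,\qquad v\in W^{2,1}(D).$$

Write $X_v=(v,v')$, and call the values of $X_v$ at the end points of $D$ the *end data* of $v$. For $T>0$ and $x,y\in\mathbb R^2$ we have the problem

$$(P_T^{x,y})\qquad U_T^f(x,y)=\inf\{I^f((0,T),v):\ X_v(0)=x,\ X_v(T)=y\}.$$

Its counterpart on the half line is

$$(P_\infty)\qquad \mu(f)=\inf\{J^f(v):\ v\in W^{2,1}_{loc}[0,\infty)\},\qquad J^f(v)=\liminf_{T\to\infty}\frac{I^f((0,T),v)}{T}.$$

These problems come from the theory of second order materials [3, 5].

Fix exponents with $1\le\beta<\alpha$, $\beta\le\gamma$, $\gamma>1$, and positive constants $b_0,\dots,b_3$. Let $G\in C^4(\mathbb R^2)$ satisfy

$$G_{rr}>0,\qquad G(p,r)\ge|r|^\gamma-b_1|p|^\beta-b_0,\qquad |G|+|\nabla G|\le M_G(|p|)(1+|r|^\gamma),\tag{1.1}$$

with $M_G$ continuous. Put $F_\phi(w,p,r)=\phi(w)+G(p,r)$ and

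$$\mathfrak L=\{\phi\in C^2(\mathbb R):\ \phi(t)\ge b_3|t|^\alpha-b_2\ \ \forall t\},\qquad \mathfrak L_G=\{F_\phi:\ \phi\in\mathfrak L\}.\tag{1.2}$$

We give $\mathfrak L$ the $C^2$ topology. The proofs apply to both its uniform and its locally uniform version.

Periodic minimizers of $(P_\infty)$, among which we count constant minimizers, were found by Leizarowitz and Mizel [5] under an additional hypothesis and by Zaslavski [10] in general. Marcus and Zaslavski [7] then studied their uniqueness and their relation to minimizers on bounded intervals. Their results involve the following notions.

A function $v$ on $[0,\infty)$ is *$(f)$-good* if $I^f((0,T),v)-T\mu(f)$ is bounded for $T>0$. The set of limit points of $X_v(t)$ as $t\to\infty$ is denoted by $\Omega(v)$.

DEFINITION 1.1. – The integrand $f$ has the *asymptotic turnpike property* (ATP) if $\Omega(v)$ is the same compact set for all $(f)$-good functions $v$.

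DEFINITION 1.2. – The integrand $f$ has the *strong turnpike property* (STP) if $(P_\infty)$ has a periodic minimizer $w$, with a period $T_w>0$, for which the following holds. Given $\epsilon,M>0$ there is $L>0$ such that, whenever $v$ minimizes $(P_T^{x,y})$ with $|x|,|y|\le M$ and $T>T_w+2L$, and $s\in[L,T-T_w-L]$, some $\xi\in[0,T_w)$ satisfies

$$|X_v(s+t)-X_w(\xi+t)|\le\epsilon,\qquad\forall t\in[0,T_w].\tag{1.3}$$

We give a new proof of the three main theorems of [7].

THEOREM 1.1. – *An integrand $f\in\mathfrak L_G$ has (ATP) if and only if it has (STP).*

THEOREM 1.2. – *Let $\phi\in\mathfrak L$. There is a non-negative $\theta\in C^\infty(\mathbb R)$, bounded together with each of its derivatives, such that for all $\rho\in(0,1)$ problem $(P_\infty)$ for $F_{\phi+\rho\theta}$ has exactly one periodic minimizer up to translation.*

THEOREM 1.3. – *(i) The function $\theta$ can be chosen so that, in addition, $F_{\phi+\rho\theta}$ has (ATP) for all $\rho\in(0,1)$.*

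*(ii) The set of $\phi\in\mathfrak L$ for which $F_\phi$ has (ATP) contains a countable intersection of open dense subsets of $\mathfrak L$.*

Let us compare the two proofs. In [7], (STP) is derived from (ATP) through a chain of approximation lemmas occupying two appendices, followed by a covering argument. Here it follows by a single passage to the limit from an exact statement:

*Under (ATP), a function $u$ on $\mathbb R$ which has $X_u$ bounded and minimizes on every bounded interval is a translate of the periodic minimizer.*

For Theorem 1.2, the argument of [7] starts from the existence theorems of [5, 10]. It determines the shape of periodic minimizers, bounds their periods and orders their ranges. Theorem 1.3 then requires a further theorem [12] and a separate treatment of constant minimizers. We instead minimize the oscillation over the compact class of *all* perfect functions on the line (defined in Section 2), periodic or not. A sliding argument shows that the result is periodic, and that only its translates take their values in its range. This gives existence, Theorem 1.2 and Theorem 1.3(i) together. No result of the papers just cited is assumed. Apart from elementary analysis, we use only Tonelli's semicontinuity theorem and uniqueness for ordinary differential equations.

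Several ingredients are known and are reproved here. The a priori bound and the use of a function $\pi$ to make the cost non-negative go back to [5]; our formula for $\pi$ is a variant of Mañé's action potential [6]. Lemmas 2.2 and 2.3, the argument for (STP) $\Rightarrow$ (ATP), the concatenation of nearly perfect arcs, and the perturbation vanishing on a smallest range come from [7]. That the phase of a periodic minimizer can be changed at small cost appears in [11] and [7, Lemma B.3]. Sliding is the method of Berestycki and Nirenberg [1]. Intersections in the $(v,v')$-plane were used to restrict the shape of minimizers in [4, 9] and, closest to Section 3, in the study of limit sets in [8].

Section 2 contains the proof of Theorem 1.1 and of its stable version [7, Theorem 2.1]. Section 3 contains the proofs of Theorems 1.2 and 1.3. As in [7], we work with a larger class of integrands. The a priori bound is proved in the appendix.

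## 2. (ATP) AND (STP) ARE EQUIVALENT

Fix $a_1,\dots,a_4>0$. Let $\mathfrak M$ be the set of $f\in C^2(\mathbb R^3)$ with $\partial_3^2f>0$ such that

$$f(x)\ge a_1|x_1|^\alpha-a_2|x_2|^\beta+a_3|x_3|^\gamma-a_4,\tag{2.1}$$

$$|f(x)|+|\nabla f(x)|\le M_f(|x_1|+|x_2|)(1+|x_3|^\gamma),\tag{2.2}$$

with $M_f$ continuous. This set contains the class of the same name in [7]. For suitable $a_i$ it contains $\mathfrak L_G$.

For $g\in\mathfrak M$ and $n\ge1$, let $\mathfrak U_n(g)$ be the set of continuous $f$ which satisfy (2.1) and

$$|f(x)-g(x)|\le\frac{1+|g(x)|}{n}\qquad\text{whenever }|(x_1,x_2)|\le n.\tag{2.3}$$

Each $\mathfrak U_n(g)$ contains a neighbourhood of $g$ in the space $\bar{\mathfrak M}$ of [7]. Indeed, the elements of that space are continuous and satisfy (2.1), and its basic neighbourhoods require $|f-g|\le\epsilon$ on $[-N,N]^3$ and $\big|\frac{|f|+1}{|g|+1}-1\big|\le\epsilon$ on $[-N,N]^2\times\mathbb R$. Take $\epsilon=1/n$, and $N\ge n$ so large that the right side of (2.1) is positive for $|(x_1,x_2)|\le n$, $|x_3|\ge N$. Then (2.3) follows.

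A function $v$ with end data $x,y$ is an *$(f,\delta)$-approximate minimizer* in $D$ if $I^f(D,v)\le U^f_{|D|}(x,y)+\delta$. By splicing, this property passes to subintervals. A function $v$ on an unbounded interval is *c-optimal* if $X_v$ is bounded and the property holds with $\delta=0$ in every bounded subinterval. For $1\le|D|\le\infty$ put

$$\|v\|_D=\sup_D|X_v|+\sup_{(t,t+1)\subset D}\|v''\|_{L^\gamma(t,t+1)}.$$

The following estimates are proved in Appendix A, which also shows that $\mu(f)$ is finite.

LEMMA A. – *(i) For each $K\ge1$ there is $B(K)$ such that, for every continuous $f$ satisfying (2.1),*

$$1\le|D|\le K,\quad I^f(D,v)\le K\quad\Longrightarrow\quad\|v\|_D\le B(K).$$

*(ii) Given $g\in\mathfrak M$ and $M>0$, there are $n_0$ and $A$ with the following property. If $f\in\mathfrak U_{n_0}(g)$, $1\le|D|<\infty$, and $v$ is an $(f,1)$-approximate minimizer in $D$ whose end data have norm at most $M$, then $\|v\|_D\le A$.*

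We shall use two standard facts, valid for $f\in\mathfrak M$.

**(C)** *Compactness.* Suppose that each bounded interval lies in $D_n$ for large $n$, and that $\|v_n\|_{D_n}$ is bounded. Since $\gamma>1$, there is a function $u$ with $\|u\|_{\mathbb R}<\infty$ such that, along a subsequence, $X_{v_n}\to X_u$ locally uniformly and $v_n''\to u''$ weakly in $L^\gamma_{loc}$. Convergence of functions is always meant in this sense. The integrand is $C^1$, convex in $x_3$, and bounded below when $(x_1,x_2)$ is bounded. Hence Tonelli's theorem [2, Ch. 3] gives $I^f(D,u)\le\liminf I^f(D,v_n)$ for bounded $D$.

**(E)** *Correction of end data.* Let $D=(s,t)$, $|D|\ge1$, and $\|v\|_D,|x|,|y|\le A$. We can change the end data of $v$ to $x,y$ by adding a cubic polynomial on the first unit subinterval and another on the last, each vanishing with its derivative at the inner end point. By (2.2), both $I^f(D,v)$ and $\|v\|_D$ change by at most

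$$C\,(|X_v(s)-x|+|X_v(t)-y|),$$

where $C$ depends only on $f$ and $A$.

In the next three lemmas $f\in\mathfrak M$ and $\mu=\mu(f)$.

LEMMA 2.1. – *(i) The functions $U_T^f$ are Lipschitz on bounded sets, uniformly in $T\ge1$.*

*(ii) There is a locally Lipschitz function $\pi$ on $\mathbb R^2$ such that, for all $D=(s,t)$ and $v\in W^{2,1}(D)$,*

$$\Gamma^f(D,v):=I^f(D,v)-\mu|D|+\pi(X_v(t))-\pi(X_v(s))\ge0.$$

*Proof.* – For (i), apply (E) to $(f,\delta)$-approximate minimizers, which are bounded by Lemma A(ii), and let $\delta\to0$.

A competitor for $U^f_T(0,0)$ extends periodically, so $U_T^f(0,0)\ge\mu T$. By (i), the function

$$\pi(x)=\inf_{T\ge1}\,[U_T^f(x,0)-\mu T]$$

is therefore finite and locally Lipschitz. Following $v$ by an arbitrary competitor for $\pi(X_v(t))$ gives a competitor for $\pi(X_v(s))$. This proves (ii). □

The quantity $\Gamma^f$ is additive in $D$, so it extends by monotonicity to unbounded intervals. It is lower semicontinuous under the convergence in (C). Let

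$$\mathcal P(f)=\{u\in W^{2,1}_{loc}(\mathbb R):\ X_u\text{ is bounded},\ \Gamma^f(\mathbb R,u)=0\}.$$

The elements of this translation invariant set are called *perfect*. They are c-optimal, because $\Gamma^f-I^f$ depends only on $|D|$ and the end data.

LEMMA 2.2. – *(i) A function $v$ is $(f)$-good if and only if $X_v$ is bounded and $\Gamma^f((0,\infty),v)<\infty$.*

*(ii) Let $D$ be a half line on which $X_v$ is bounded and $\Gamma^f(D,v)<\infty$. If $t_n\in D$ and $|t_n|\to\infty$, then a subsequence of $v(t_n+\cdot)$ converges to an element of $\mathcal P(f)$.*

*Proof.* – Under each of these hypotheses $I^f(\cdot,v)$ is bounded on unit intervals. By Lemma A(i), the norm $\|v\|$ on the half line is finite. Now (i) follows from the definition of $\Gamma^f$. Part (ii) follows from (C), since $\Gamma^f(t_n+D',v)\to0$ for every bounded $D'$. □

For a good function $v$, let $\omega(v)$ be the set of limits of $v(t_n+\cdot)$ with $t_n\to\infty$. By Lemma 2.2,

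$$\emptyset\ne\omega(v)\subset\mathcal P(f),\qquad\Omega(v)=\bigcup_{u\in\omega(v)}X_u(\mathbb R).\tag{2.4}$$

A periodic minimizer $w$ is good and belongs to $\omega(w)$, so it is perfect.

LEMMA 2.3. – *Perfect functions are of class $C^2$. If $u_1,u_2\in\mathcal P(f)$ and $X_{u_1}(t_1)=X_{u_2}(t_2)$, then $u_1(t_1+\cdot)=u_2(t_2+\cdot)$.*

*Proof.* – Let $u\in\mathcal P(f)$. Then $u''\in L^\gamma_{loc}$, so by (2.2) the Euler–Lagrange equation holds in the sense of distributions. With the derivatives of $f$ evaluated along $u$, it reads

$$q=\partial_3f,\qquad q'=\partial_2f-m,\qquad m'=\partial_1f,$$

where $q$ and $m$ are locally absolutely continuous. Since $\partial_3^2f>0$ and $f$ is superlinear in $x_3$, the first equation can be solved as $u''=r(u,u',q)$ with $r\in C^1(\mathbb R^3)$. Thus $(u,u',q,m)$ solves an autonomous system with a $C^1$ right side. Consequently $u\in C^2$, and two perfect functions which agree on an interval are identical.

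We may assume that $t_1=t_2=0$. The function equal to $u_1$ for $t\le0$ and to $u_2$ for $t\ge0$ is perfect. It therefore coincides with both. □

We can now prove the Liouville theorem.

PROPOSITION 2.1. – *Let $g\in\mathfrak M$ have (ATP), and let $w$ be a periodic minimizer for $g$. Then every function $u$ which is c-optimal on $\mathbb R$ is a translate of $w$.*

*Proof.* – Put $\mu=\mu(g)$ and $z=X_w(0)$, and let $T_w>0$ be a period of $w$.

*Step 1. The function $e(T)=U_T^g(z,z)-\mu T$ satisfies $\limsup_{T\to\infty}e(T)\le0$.* The function

$$j(\lambda)=J^g(w(\lambda\,\cdot))=\frac1{T_w}\int_0^{T_w}g(w,\lambda w',\lambda^2w'')\,dt,\qquad\lambda>0,$$

is differentiable and attains its minimum $\mu$ at $\lambda=1$. Hence $j(\lambda)-\mu=o(|\lambda-1|)$. Given $T\ge1$, choose $\lambda\in[1,1+T_w/T]$ so that $\lambda T$ is a multiple of $T_w$. Both end data of $w(\lambda\,\cdot)$ on $(0,T)$ equal $(w(0),\lambda w'(0))$. By Lemma 2.1(i),

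$$e(T)\le T(j(\lambda)-\mu)+C(\lambda-1),$$

and the right side tends to $0$ as $T\to\infty$.

*Step 2. The function $u$ is perfect.* Since $u$ is c-optimal, Lemma 2.1 gives

$$\Gamma^g((s,t),u)\le e(t-s)+C\,(|X_u(s)-z|+|X_u(t)-z|),\qquad t-s\ge1,\tag{2.5}$$

with $C$ independent of $s,t$. In particular $\Gamma^g(\mathbb R,u)<\infty$.

By Lemma 2.2(ii), the closed set of limit points of $X_u$ at either end of $\mathbb R$ contains $X_{\tilde u}(\mathbb R)$ for some perfect $\tilde u$. This function is good, so (ATP) gives $z\in\Omega(w)=\Omega(\tilde u)$. Hence there are $s_n\to-\infty$ and $t_n\to\infty$ with $X_u(s_n)\to z$ and $X_u(t_n)\to z$. Inserting them in (2.5), we get $\Gamma^g(\mathbb R,u)=0$.

*Step 3.* Use (E) to change both end data of $u$ on $(s_n,t_n)$ to $z$. The resulting functions $u_n$ have $X_{u_n}$ uniformly bounded, and $\Gamma^g((s_n,t_n),u_n)\to0$. Pass to a subsequence along which these numbers are summable, and place the $u_n$ one after another on $[0,\infty)$. By Lemma 2.2(i), this produces a good function $v$. Its phase curve passes through $X_u(0)$ at arbitrarily large times. By (ATP),

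$$X_u(0)\in\Omega(v)=X_w(\mathbb R),$$

and Lemma 2.3 completes the proof. □

THEOREM 2.1. – *Let $g\in\mathfrak M$ have (ATP), and let $w$ be a periodic minimizer for $g$ with a period $T_w>0$. Given $\epsilon,M>0$, there is an integer $n$ with the following property.*

*Let $f\in\mathfrak U_n(g)$ and $T\ge T_w+2n$. Let $v$ be an $(f,1/n)$-approximate minimizer in $(0,T)$ with $|X_v(0)|,|X_v(T)|\le M$. Then for every $s\in[n,T-T_w-n]$ there is $\xi\in[0,T_w)$ such that (1.3) holds.*

*Proof.* – Otherwise there is a counterexample $f_n,T_n,v_n,s_n$ for every $n$. By Lemma A(ii) and (C), a subsequence of $u_n=v_n(s_n+\cdot)$ converges to some $u$ with $\|u\|_{\mathbb R}<\infty$.

We check that $u$ is c-optimal for $g$. Let $1\le|D|<\infty$, and let $h$ have the end data of $u$ on $D$, with $I^g(D,h)<\infty$. Use (E) to change $h$ into a function $h_n$ with the end data of $u_n$. By (2.2) and (2.3), $I^{f_n}(D,\cdot)-I^g(D,\cdot)\to0$ uniformly on sets where $\|\cdot\|_D$ is bounded. Therefore

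$$I^g(D,u)\le\liminf I^{f_n}(D,u_n)\le\liminf I^{f_n}(D,h_n)=I^g(D,h).$$

By Proposition 2.1, $u=w(\xi+\cdot)$ for some $\xi\in[0,T_w)$. Since $X_{u_n}\to X_u$ uniformly on $[0,T_w]$, this contradicts the choice of $v_n$ and $s_n$. □

*Remark.* – The same proof gives the refinement stated after [7, Theorem 2.1]. For suitable $n$, the range of $s$ extends down to $0$ if $X_v(0)$ is within $1/n$ of $X_w(\mathbb R)$, and up to $T-T_w$ if $X_v(T)$ is.

Indeed, the only new case is that $s_n$ or $T_n-s_n$ is bounded along a subsequence. The two are treated alike, so consider the first. A subsequence of $v_n$ then converges on $[0,\infty)$ to a c-optimal $u$, and $X_u(0)=X_w(0)$ after a translation of $w$. Step 2 above, with $s=0$ in (2.5), gives $\Gamma^g((0,\infty),u)=0$. So $u$, extended by $w$ to the left, is perfect. By Lemma 2.3 it equals $w$, which is again a contradiction.

*Proof of Theorem 1.1.* – We allow any $f\in\mathfrak M$. A periodic minimizer exists by Proposition 3.1 below, whose proof uses neither Proposition 2.1 nor Theorem 2.1. So (ATP) implies (STP), by Theorem 2.1 with $g=f$.

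Conversely, assume (STP) and let $v$ be good. Every $u\in\omega(v)$ is c-optimal on $\mathbb R$. Hence, for every $s\in\mathbb R$ and $\epsilon>0$, it satisfies (1.3) with some $\xi$. It follows that $X_u(\mathbb R)=X_w(\mathbb R)$, and (2.4) gives $\Omega(v)=X_w(\mathbb R)$. □

## 3. PROOF OF THEOREMS 1.2 AND 1.3

Theorems 1.2 and 1.3(i) are the case $f=F_\phi$ of the next statement, which contains [7, Theorems 3.1 and 3.2].

THEOREM 3.1. – *Let $f\in\mathfrak M$. There is a non-negative $\theta\in C^\infty(\mathbb R)$, positive outside a compact interval and bounded together with each of its derivatives, with the following property. For every $\rho>0$ the integrand*

$$f_\rho(x)=f(x)+\rho\,\theta(x_1)$$

*belongs to $\mathfrak M$, satisfies $\mu(f_\rho)=\mu(f)$, has (ATP), and has exactly one periodic minimizer up to translation.*

The plan is to take a perfect function of least oscillation and to let $\theta$ vanish exactly on its range. Lemma 3.1 shows that such a function exists, and Lemma 3.2 forces it to be periodic. Until the end of the proof, $f\in\mathfrak M$ is fixed and $\mu=\mu(f)$.

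LEMMA 3.1. – *(i) If $u\in\mathcal P(f)$ and $K\ge|f(0)|+1$, then the set of $t$ with $|X_u(t)|\le B(K)$ is unbounded above and below.*

*(ii) The set $\mathcal P(f)$ is non-empty and sequentially compact.*

*Proof.* – The mean cost of $u$ on long intervals tends to $\mu\le f(0)<K$. So there are unit intervals with $I^f\le K$ arbitrarily far out in both directions, and Lemma A(i) gives (i). By (i) and Lemma A(ii), $\|u\|_{\mathbb R}$ is bounded on $\mathcal P(f)$. Compactness now follows from (C).

To construct a perfect function, fix $n\ge1$ and choose $v$ with $J^f(v)<\mu+n^{-2}$. The continuous function

$$T\mapsto I^f((0,T),v)-(\mu+n^{-2})T$$

is unbounded below. Hence there are arbitrarily large $T$ at which it does not exceed any of its earlier values. For these $T$,

$$I^f((0,T),v)\le(\mu+n^{-2})T,\qquad I^f((T-1,T),v)\le\mu+1.$$

The second inequality bounds $X_v(T)$, by Lemma A(i). The first, with Lemma 2.1(i), then gives $U_T^f(0,0)\le(\mu+n^{-2})T+C$, where $C$ is independent of $T$.

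Thus, for some $T\ge n$, there is an $(f,1)$-approximate minimizer $v_n$ in $(0,T)$ with zero end data and $\Gamma^f((0,T),v_n)\le2T/n^2$. The interval $(0,T)$ contains at least $T/(2n)$ disjoint intervals of length $n$, and on one of them $\Gamma^f\le4/n$. Translate $v_n$ so that this interval is centred at $0$. By Lemma A(ii) and (C), a subsequence converges, and its limit is perfect. □

LEMMA 3.2. – *If $u\in\mathcal P(f)$ has a local minimum at $t_0$, then $u\ge u(t_0)$ on at least one of the half lines $(-\infty,t_0]$ and $[t_0,\infty)$.*

*Proof.* – We use only that $u\in C^1$ and that, by Lemma 2.3,

$$X_u(s)=X_u(t),\ s<t\quad\Longrightarrow\quad t-s\text{ is a period of }u.\tag{3.1}$$

If the assertion fails, there are $a<t_0<b$ such that $u(a)=u(b)$ and $u>u(a)$ in $(a,b)$. Let $d\in(a,b)$ be a maximum point of $u$ on $[a,b]$. Property (3.1) is preserved by reversing time, so we may assume that $d\ge t_0$.

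Among all pairs $(s,t)$ with

$$a\le s\le t\le d,\qquad u(t)\le u(s),$$

choose one for which $\tau=t-s$ is largest. The pair $(t_0-\eta,t_0)$ is admissible for small $\eta>0$, so $\tau>0$. Then $u(s)\ge u(t)>u(a)$, so $s>a$.

If $t=d$, then $s$ and $t$ are both interior maximum points of $u$ on $[a,b]$, and so $X_u(s)=X_u(t)$.

If $t<d$, then $u(\sigma+\tau)\ge u(\sigma)$ for all $\sigma$ near $s$, because the opposite strict inequality would persist for a slightly larger $\tau$. Thus $u(\cdot+\tau)-u$ has a local minimum, equal to $0$, at $s$. Again $X_u(s)=X_u(t)$.

By (3.1), $u(a+\tau)=u(a)$. This is impossible, since $a<a+\tau<b$. □

PROPOSITION 3.1. – *Problem $(P_\infty)$ has a periodic minimizer $w$ such that every $u\in\mathcal P(f)$ with $u(\mathbb R)\subset w(\mathbb R)$ is a translate of $w$.*

*Proof.* – The oscillation $\sup u-\inf u$ is lower semicontinuous. By Lemma 3.1, it attains its minimum over $\mathcal P(f)$ at some $w$. Being perfect, $w$ is a minimizer of $(P_\infty)$. Put $b=\inf w$ and $c=\sup w$. If $b=c$ there is nothing more to prove, so assume that $b<c$.

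Let $u\in\mathcal P(f)$ satisfy $b\le u\le c$. A limit of translates of $u$ at either end of $\mathbb R$ is perfect, so its oscillation is at least $c-b$. Its values lie between the lower and upper limits of $u$ at that end. Therefore

$$\liminf_{t\to\pm\infty}u(t)=b,\qquad\limsup_{t\to\pm\infty}u(t)=c.$$

Hence $u$ has infinitely many local minimum points, and by Lemma 3.2 it equals $b$ at each of them. So $X_u$ passes through $(b,0)$ more than once. By Lemma 2.3, $u$ is periodic, and any two such functions are translates of each other. The function $w$ is one of them. □

*Proof of Theorem 3.1.* – Let $w$ be as in Proposition 3.1, with range $[b,c]$. Put

$$\theta(x)=\chi(b-x)+\chi(x-c),$$

where $\chi(x)=e^{-1/x}$ for $x>0$ and $\chi(x)=0$ for $x\le0$. Then $\theta$ has the required bounds and vanishes exactly on $[b,c]$, and $f_\rho\in\mathfrak M$. Since $f_\rho\ge f$ with equality along $w$, we have $\mu(f_\rho)=\mu$, and $w$ is a periodic minimizer for $f_\rho$.

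Let $v$ be $(f_\rho)$-good. Then $X_v$ is bounded, so

$$\Gamma^f((0,T),v)+\rho\int_0^T\theta(v)\,dt=I^{f_\rho}((0,T),v)-\mu T+O(1)=O(1).$$

Both terms on the left are non-negative, so both are bounded. The bound on the first shows that every $u\in\omega(v)$ lies in $\mathcal P(f)$. The bound on the second shows that $\theta(u)\equiv0$, that is, $b\le u\le c$. By Proposition 3.1, $\omega(v)$ consists of translates of $w$.

Hence $\Omega(v)=X_w(\mathbb R)$, which proves (ATP). If $v$ is a periodic minimizer for $f_\rho$, then $v\in\omega(v)$, so $v$ is a translate of $w$. □

*Proof of Theorem 1.3(ii).* – By Theorem 3.1, the set $E$ of those $\phi\in\mathfrak L$ for which $F_\phi$ has (ATP) is dense. Let $\phi\in E$ and $k\ge1$, and let $w$ be a periodic minimizer for $g=F_\phi$. Take $n$ from Theorem 2.1 with $\epsilon=1/k$ and $M=B(|g(0)|+2)$, and put

$$V(\phi,k)=\Big\{\psi\in\mathfrak L:\ \max_{[-n,n]}|\psi-\phi|<1/n\Big\}.$$

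If $\psi\in V(\phi,k)$, then $F_\psi\in\mathfrak U_n(g)$ and $|F_\psi(0)|\le|g(0)|+1$. By Lemma 3.1(i), Theorem 2.1 applies to each $u\in\mathcal P(F_\psi)$ on a sequence of intervals exhausting $\mathbb R$. So the Hausdorff distance between $X_u(\mathbb R)$ and $X_w(\mathbb R)$ is at most $1/k$.

The sets $V_k=\bigcup_{\phi\in E}V(\phi,k)$ are open and dense. If $\psi\in\bigcap_kV_k$, any two of the curves $X_u(\mathbb R)$, $u\in\mathcal P(F_\psi)$, are within Hausdorff distance $2/k$ of each other for every $k$. They therefore have a common compact closure $H$. For an $(F_\psi)$-good function $v$, the set $\Omega(v)$ is closed, and by (2.4) it is a non-empty union of such curves. Thus $\Omega(v)=H$. □

## APPENDIX A

*Proof of Lemma A.* – (i) On an interval $Q$ of length $h$,

$$\sup_Q|v'|\le\int_Q|v''|+9h^{-2}\int_Q|v|.\tag{A.1}$$

To see this, apply the mean value theorem between a point of the first third of $Q$ and a point of the last third, and average over the two points.

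Let $|D|\ge1$ and $\eta>0$. Divide $D$ into short intervals and apply (A.1) and Hölder's inequality on each. This gives the usual interpolation inequality

$$\int_D|v'|^\beta\le\eta\int_D|v''|^\beta+C_\eta\int_D|v|^\beta,$$

with $C_\eta$ independent of $D$. Take $\eta=a_3/(2a_2)$. Since $\beta\le\gamma$ and $\beta<\alpha$, (2.1) yields

$$I^f(D,v)\ge\frac12\int_D\big(a_1|v|^\alpha+a_3|v''|^\gamma\big)\,dt-C_0|D|,\tag{A.2}$$

where $C_0$ depends only on the constants in (2.1). Both sides are $+\infty$ if $v''\notin L^\gamma(D)$. Assertion (i) follows from (A.2) and (A.1). We also obtain $-C_0\le\mu(f)\le f(0)$.

(ii) Put $k=2|g(0)|+1$ and $R=\max\{M,B(2k+1)\}$. Let $|x|,|y|\le R$ and $T\ge1$. Join $x$ to $0$ by a cubic in time $1/2$, stay at $0$ for time $T-1$, and join $0$ to $y$ by a cubic in time $1/2$. Choose $n_0$ so that the phase curves of all these cubics lie in the disc of radius $n_0$. By (2.3),

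$$U_T^f(x,y)\le kT+C_1,\qquad\forall f\in\mathfrak U_{n_0}(g),\tag{A.3}$$

where $C_1\ge0$ depends only on $g$ and $R$.

Divide $D$ into cells with lengths in $[1,2]$. Call an end point of a cell *low* if $|X_v|\le R$ there. The two end points of $D$ are low. Let $D'$ be the interval between two consecutive low points, and let $m$ be the number of its cells. By (A.3),

$$I^f(D',v)\le2km+C_1+1.$$

If $m\ge2$, each cell of $D'$ has an end point which is not low, so by (i) its cost exceeds $2k+1$. It follows that $m\le C_1+1$, and this is also true if $m=1$.

Thus $|D'|$ and $I^f(D',v)$ are bounded above in terms of $g$ and $M$. By (i), so is $\|v\|_{D'}$. Every unit subinterval of $D$ is covered by the closures of at most two intervals $D'$, and (ii) follows. □

## REFERENCES

[1] H. BERESTYCKI and L. NIRENBERG, On the method of moving planes and the sliding method, *Bol. Soc. Brasil. Mat.*, Vol. **22**, 1991, pp. 1-37.

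[2] G. BUTTAZZO, M. GIAQUINTA and S. HILDEBRANDT, One-dimensional variational problems: an introduction, Oxford University Press, 1998.

[3] B.D. COLEMAN, M. MARCUS and V.J. MIZEL, On the thermodynamics of periodic phases, *Arch. Rational Mech. Anal.*, Vol. **117**, 1992, pp. 321-347.

[4] W.D. KALIES, J. KWAPISZ and R.C.A.M. VANDERVORST, Homotopy classes for stable connections between Hamiltonian saddle-focus equilibria, *Comm. Math. Phys.*, Vol. **193**, 1998, pp. 337-371.

[5] A. LEIZAROWITZ and V.J. MIZEL, One dimensional infinite horizon variational problems arising in continuum mechanics, *Arch. Rational Mech. Anal.*, Vol. **106**, 1989, pp. 161-194.

[6] R. MAÑÉ, Lagrangian flows: the dynamics of globally minimizing orbits, *Bol. Soc. Brasil. Mat.*, Vol. **28**, 1997, pp. 141-153.

[7] M. MARCUS and A.J. ZASLAVSKI, The structure of extremals of a class of second order variational problems, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, Vol. **16**, 1999, pp. 593-629.

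[8] M. MARCUS and A.J. ZASLAVSKI, The structure and limiting behavior of locally optimal minimizers, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, Vol. **19**, 2002, pp. 343-370.

[9] M.A. PELETIER, Generalized monotonicity from global minimization in fourth-order ordinary differential equations, *Nonlinearity*, Vol. **14**, 2001, pp. 1221-1238.

[10] A.J. ZASLAVSKI, The existence of periodic minimal energy configurations for one-dimensional infinite horizon variational problems arising in continuum mechanics, *J. Math. Anal. Appl.*, Vol. **194**, 1995, pp. 459-476.

[11] A.J. ZASLAVSKI, Structure of extremals for one-dimensional variational problems arising in continuum mechanics, *J. Math. Anal. Appl.*, Vol. **198**, 1996, pp. 893-921.

[12] A.J. ZASLAVSKI, The asymptotic turnpike property and the uniqueness of a periodic minimal solution for one-dimensional variational problems, Preprint, 1996 (as cited in [7]).
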